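# A SHORT PROOF OF THE FINITE ELEMENT ERROR ESTIMATES FOR OPTIMAL CONTROL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error estimates of Meyer and Thoma for optimal control of the obstacle problem with linear finite elements. On a convex polygon with quasi-uniform meshes and a $W^{2,\infty}$ obstacle, a local solution with quadratic growth is approximated with order $1-\varepsilon$, provided that the obstacle is negative on the boundary or the polygon has no obtuse angle. The proof needs no stationarity system and imports no maximum norm estimate for finite elements. We also show that the discrete maximum principle assumed in the original result can be dropped in two dimensions.

## 1 Introduction

We study the finite element approximation of the control problem

$$
\left.\begin{aligned}
\min\quad & J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2,\\
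\text{s.t.}\quad & y\in K,\quad \int_\Omega\nabla y\cdot\nabla(v-y)\,dx\ge\int_\Omega u\,(v-y)\,dx\quad\forall v\in K,
\end{aligned}\right\}\tag{P}
$$

where $K:=\{v\in H_0^1(\Omega): v\ge\psi\text{ a.e.}\}$ and the data are as in Assumption 2.1.

The basic error estimates for (P) are due to Meyer and Thoma [2013], whose results we quote with the numbering of their preprint. Their main theorem (Theorem 5.7, with Corollary 5.8) concerns local solutions with quadratic growth. It turns an $L^2$-error of order $\alpha$ for the obstacle problem into an error of order $\min\{1,\alpha/2\}$ for (P). Their Corollary 6.7 deduces the order $1-\varepsilon$ in two dimensions, under a discrete maximum principle and one of the two boundary conditions named in the abstract. The proof combines strong stationarity, derived from Clarke's multiplier rule, with a compactness argument and the maximum norm theory of Schatz [1998] and Schatz and Wahlbin [1977].

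Later work follows a similar route. Dond et al. [2016] and Antil et al. [2023] treat nonconforming and discontinuous elements. Meyer and Weymuth [2020] treat an inequality of the second kind and replace strong stationarity by a regularization. The required $L^2$-estimate does not follow from $H^2$-regularity, as Christof and Meyer [2018] showed. It is usually derived from pointwise estimates that rest on a discrete maximum principle, see Baiocchi [1977], Nitsche [1977] and Christof [2017]. Hafemeyer et al. [2020] avoid this principle by discretizing a regularized problem instead.

Our proof of the results of Meyer and Thoma is simpler in three respects.

- One difference quotient bounds the continuous and discrete optimal controls in $H^1$. No multipliers, adjoint states or regularized problems appear.
- One inequality, used twice, gives both the existence of nearby discrete local solutions and their rate. No separate convergence proof is needed.
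- One weighted estimate for the Ritz projection, proved here from $H^2$-regularity, replaces both the global and the interior maximum norm theory.

The argument needs the maximum principle only up to a constant. We prove that this weaker form holds on all quasi-uniform triangulations of a polygon, which removes the sign conditions on the stiffness matrix in two dimensions. To our knowledge this is new. The closest results are the weak maximum principle of Schatz [1980] for discrete harmonic functions on a fixed polygon and the positivity results of Leykekhman and Pruitt [2017].

Sections 2 and 3 fix the setting and list the textbook facts that we use. Section 4 contains the $H^1$-bound, Section 5 the main theorem, and Section 6 the concrete rates. The weighted estimate is proved in Appendix A. Appendix B proves the weak maximum principle and is not needed for the theorems of Meyer and Thoma in their original form.

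## 2 Preliminaries

**2.1. Notation and assumptions.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and put $a(v,w):=(\nabla v,\nabla w)$. The space $H^{-1}(\Omega)$ carries the norm dual to $\|\nabla\cdot\|$. For $r\ge0$ let $\Omega_r:=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>r\}$, where $\Gamma:=\partial\Omega$. Generic constants $c,C>0$ may depend on the data but never on the mesh size.

**Assumption 2.1.** *Throughout, $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded convex polygon or polyhedron, $y_d\in L^2(\Omega)$, $\nu>0$, and $\psi\in W^{2,\infty}(\Omega)$ with $\psi\le0$ on $\Gamma$.*

**2.2. Known results.** The first lemma contains the Lewy–Stampacchia inequality, see Kinderlehrer and Stampacchia [1980, Section IV.2] and Rodrigues [1987, Chapter 5].

**Lemma 2.2.** *For $u\in L^2(\Omega)$ the variational inequality in* (P) *has a unique solution $y=S(u)$. The slack variable $\xi:=-\Delta y-u$ belongs to $L^2(\Omega)$ and satisfies*

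$$0\le\xi\le|u+\Delta\psi|,\qquad \xi\,(y-\psi)=0\qquad\text{a.e. in }\Omega.$$

The second concerns the Poisson equation, see Grisvard [1985, Chapters 3 and 4] and Gilbarg and Trudinger [2001, Chapter 9].

**Lemma 2.3.** *Let $w\in H_0^1(\Omega)$ with $\Delta w\in L^q(\Omega)$, $2\le q<\infty$. Then $\|w\|_{H^2(\Omega)}\le C\|\Delta w\|$, and for every $r>0$*

$$\|w\|_{W^{2,q}(\Omega_r)}\le C_{q,r}\|\Delta w\|_{L^q(\Omega)}.$$

*If $d=2$ and no interior angle exceeds $\pi/2$, this also holds for $r=0$.*

In particular,

$$\|S(u)\|_{H^2(\Omega)}+\|\xi\|\le C(1+\|u\|).\tag{2.1}$$

Problem (P) amounts to minimizing $f(u):=J(S(u),u)$ over $L^2(\Omega)$.

## 3 Discretization

Let $\{\mathcal T_h\}$ be a shape-regular, quasi-uniform family of conforming simplicial meshes of $\Omega$ with maximal cell diameter $h\le1$. Let $V_h$ be the space of continuous piecewise linear functions and $V_h^0:=V_h\cap H_0^1(\Omega)$. The nodes $x_1,\dots,x_n$ are interior and $x_{n+1},\dots,x_{n+m}$ lie on $\Gamma$. The nodal basis is $\{\varphi_i\}$, and $v_i:=v(x_i)$ for $v\in V_h$.

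The Lagrange interpolant $I_h$ and the Ritz projection $R_h:H_0^1(\Omega)\to V_h^0$ satisfy

$$\|w-I_hw\|_{L^2(T)}+h\|\nabla(w-I_hw)\|_{L^2(T)}\le Ch^2\|D^2w\|_{L^2(T)},\tag{3.1}$$

$$\|w-R_hw\|+h\|\nabla(w-R_hw)\|\le Ch^2\|w\|_{H^2(\Omega)}\tag{3.2}$$

for $w\in H^2(T)$, $T\in\mathcal T_h$, and for $w\in H^2(\Omega)\cap H_0^1(\Omega)$, respectively; see Brenner and Scott [1994].

Put $K_h:=\{v\in V_h^0:v\ge I_h\psi\}$, and let $y_h=S_h(u)\in K_h$ be the unique solution of

$$a(y_h,v-y_h)\ge(u,v-y_h)\qquad\forall v\in K_h.\tag{3.3}$$

Varying one nodal value shows that, for $i\le n$,

$$\xi_i:=a(y_h,\varphi_i)-(u,\varphi_i)\ge0,\qquad \xi_i\,(y_h-\psi)(x_i)=0.\tag{3.4}$$

The discrete control problem is

$$\min_{u\in L^2(\Omega)}f_h(u):=J(S_h(u),u).\tag{P$_h$}$$

The next two estimates are classical, the second being due to Falk [1974].

**Lemma 3.1.** *For $\Sigma\in\{S,S_h\}$ and $u,\tilde u\in L^2(\Omega)$,*

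$$\|\nabla(\Sigma(u)-\Sigma(\tilde u))\|\le\|u-\tilde u\|_{H^{-1}(\Omega)},\tag{3.5}$$

$$\|S_h(u)-S(u)\|_{H^1(\Omega)}\le Ch\,(1+\|u\|).\tag{3.6}$$

*Proof.* For (3.5), test each of the two inequalities with the solution of the other and add.

For (3.6), let $y=S(u)$, $y_h=S_h(u)$ and $w=y-\psi$. Test (3.3) with $I_hy\in K_h$. Since $\xi\ge0$, $y_h\ge I_h\psi$ and $(\xi,w)=0$,

$$a(y_h-y,y_h-I_hy)\le(\xi,I_hy-y_h)\le(\xi,I_hw-w)\le Ch^2(1+\|u\|)^2.$$

Add $a(y_h-y,I_hy-y)$ to both sides and use (2.1), (3.1) and Young's inequality. □

## 4 Regularity of local solutions

Lipschitz continuity on $H^{-1}(\Omega)$ is known to force regularity of optimal controls, cf. the derivations of strong stationarity in Mignot [1976] and Wachsmuth [2014]. The observation needs no derivatives, and it applies to $S$ and $S_h$ alike.

**Lemma 4.1.** *Let $u$ be a local solution of* (P) *or* (P$_h$) *with state $y$. Then $u\in H_0^1(\Omega)$ and $\|u\|_{H^1(\Omega)}\le C\|y-y_d\|$.*

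*Proof.* Let $\Sigma$ be the relevant solution operator and $v\in L^2(\Omega)$. By (3.5), $\|\Sigma(u-tv)-y\|\le Ct\|v\|_{H^{-1}(\Omega)}$. Hence, for small $t>0$,

$$0\le J(\Sigma(u-tv),u-tv)-J(y,u)\le Ct\,\|y-y_d\|\,\|v\|_{H^{-1}(\Omega)}-\nu t\,(u,v)+O(t^2).$$

Dividing by $t$ and letting $t\to0$ gives

$$\nu\,(u,v)\le C\|y-y_d\|\,\|v\|_{H^{-1}(\Omega)}\qquad\forall v\in L^2(\Omega).$$

Thus $v\mapsto(u,v)$ extends to a bounded functional on $H^{-1}(\Omega)$. Such a functional is represented by an element of $H_0^1(\Omega)$ of the same norm, and this element must be $u$. □

**Remark 4.2.** Local solutions of (P$_h$) lie in $V_h^0$. Indeed, if $u\notin V_h^0$, then moving $u$ towards its $L^2$-projection onto $V_h^0$ leaves $S_h(u)$ unchanged and strictly decreases $\|u\|$.

## 5 Convergence analysis

**Assumption 5.1** ($L^2$-error for the obstacle problem). *There is $\alpha\ge1$ with the following property. For every $M>0$ there are $C_M,h_M>0$ such that*

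$$\|S_h(u)-S(u)\|\le C_Mh^\alpha\qquad\text{whenever }\|u\|_{H^1(\Omega)}\le M\text{ and }h\le h_M.$$

This is implied by Assumption 5.1 of Meyer and Thoma, in which $C_M$ is affine in $M$.

**Assumption 5.2** (Quadratic growth). *For the control $\bar u\in L^2(\Omega)$ there are $\rho,\delta>0$ such that*

$$f(u)\ge f(\bar u)+\delta\|u-\bar u\|^2\qquad\forall u\in B:=\{u\in L^2(\Omega):\|u-\bar u\|\le\rho\}.$$

Sufficient conditions for this are given by Kunisch and Wachsmuth [2012]. We can now prove the main theorem, using the localization to $B$ from Casas and Tröltzsch [2002].

**Theorem 5.3.** *Let Assumptions 5.1 and 5.2 hold. For all sufficiently small $h$ there is a local solution $\bar u_h$ of* (P$_h$) *with*

$$\|\bar u_h-\bar u\|+\|S_h(\bar u_h)-S(\bar u)\|_{H^1(\Omega)}\le Ch^\beta,\qquad\beta=\min\{1,\alpha/2\}.$$

*Proof.* By (3.5) and the compact embedding $L^2(\Omega)\hookrightarrow H^{-1}(\Omega)$, the functional $f_h$ is weakly sequentially lower semicontinuous. It therefore has a minimizer $\bar u_h$ on $B$.

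By (2.1) and (3.6), $S$ and $S_h$ are bounded in $L^2(\Omega)$ on $B$, uniformly in $h$. Thus $|f(u)-f_h(u)|\le C\|S(u)-S_h(u)\|$ on $B$. Quadratic growth and $f_h(\bar u_h)\le f_h(\bar u)$ give

$$\delta\|\bar u_h-\bar u\|^2\le(f-f_h)(\bar u_h)+(f_h-f)(\bar u)\le C\max_{u\in\{\bar u,\bar u_h\}}\|S(u)-S_h(u)\|.\tag{5.1}$$

By (3.6) the right-hand side is $O(h)$. For small $h$, the point $\bar u_h$ is therefore interior to $B$, so it is a local solution of (P$_h$).

Lemma 4.1 now bounds $\bar u$ and $\bar u_h$ in $H^1(\Omega)$, uniformly in $h$. By Assumption 5.1, the right-hand side of (5.1) is then $O(h^\alpha)$. This proves the estimate for the controls. For the states, (3.5) and (3.6) yield

$$\|S_h(\bar u_h)-S(\bar u)\|_{H^1(\Omega)}\le C\|\bar u_h-\bar u\|+Ch.\qquad\square$$

## 6 A specific setting

It remains to verify Assumption 5.1. For $v\in V_h^0$ put

$$\mathbb A(v):=\{i\le n:\ v_i\,a(v,\varphi_i)>0\},\qquad\eta(v):=\max_{i\in\mathbb A(v)}|v_i|,$$

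with $\max\emptyset:=0$. We say that the meshes satisfy the *weak maximum principle* if, with $C_0$ independent of $h$,

$$\|v\|_{L^\infty(\Omega)}\le C_0\,\eta(v)\qquad\forall v\in V_h^0.\tag{6.1}$$

The discrete maximum principle assumed by Meyer and Thoma gives (6.1) with $C_0=1$. It says that if $a(v,\varphi_i)\le0$ on a set $\mathbb J$ of interior nodes, then $v$ is bounded above on $\mathbb J$ by the maximum of $0$ and its values at the neighbouring nodes outside $\mathbb J$. Applied to $\mathbb J=\{i:v_i>\eta(v)\}$, it shows that this set is empty. The same holds for $-v$.

For $d=2$, Theorem B.2 shows that (6.1) holds without any further assumption.

**Proposition 6.1.** *Suppose that* (6.1) *holds, together with one of the following conditions:*

*(i) $\psi<0$ on $\Gamma$;*

*(ii) $d=2$ and no interior angle of $\Omega$ exceeds $\pi/2$.*

*Then Assumption 5.1 holds for every $\alpha\in[1,3-d/2)$.*

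*Proof.* Choose $\gamma\in(d/2-1,1)$ with $\alpha=1+d/2-2\gamma$, and put $q:=d/\gamma$. Then $q>d$, $H^1(\Omega)\hookrightarrow L^q(\Omega)$ and $\alpha\le2-\gamma$. Let $\|u\|_{H^1(\Omega)}\le M$; constants may depend on $M$ and $\gamma$.

Following Baiocchi [1977] and Nitsche [1977], we compare $y_h=S_h(u)$ with the Ritz projection of $y=S(u)$. Put $v:=y_h-R_hy$. By (3.2) and (6.1), it suffices to prove $|v_i|\le Ch^\alpha$ for each $i\in\mathbb A(v)$. Fix such an $i$, and set

$$E:=|(y-R_hy)(x_i)|,\qquad G:=(y-\psi)(x_i)\ge0,\qquad\sigma(x):=h+|x-x_i|.$$

Lemma A.1 gives

$$E\le Ch^{2-\gamma}\|\sigma^{-1}D^2y\|.\tag{6.2}$$

*Step (1): Complementarity.* We have

$$a(v,\varphi_i)=\xi_i-(\xi,\varphi_i),\qquad v_i=(y_h-\psi)(x_i)-G+(y-R_hy)(x_i).$$

Since $v_i$ and $a(v,\varphi_i)$ are nonzero and have the same sign, there are two alternatives.

(a) If $v_i>0$, then $\xi_i>0$. So $y_h(x_i)=\psi(x_i)$ by (3.4), and $0<v_i\le E-G$.

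(b) If $v_i<0$, then $(\xi,\varphi_i)>0$. By Lemma 2.2 there is $\tilde x\in\Omega$ with $|\tilde x-x_i|\le h$ and $y(\tilde x)=\psi(\tilde x)$. Moreover, $|v_i|\le E+G$ because $y_h(x_i)\ge\psi(x_i)$.

*Step (2): Location of $x_i$.* In case (ii) put $r:=0$. In case (i), $y-\psi$ is bounded in $H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$ and is at least $\min_\Gamma|\psi|>0$ on $\Gamma$. Hence there is $r>0$, independent of $u$ and $h$, with $y-\psi\ge r$ on $\Omega\setminus\Omega_{2r}$.

In alternative (a), $G\le E\le Ch^{1-\gamma}$ by (6.2) and $\sigma\ge h$. In alternative (b), $G\le Ch^{1/2}$ by Hölder continuity. So for small $h$ the points $x_i$ and, in (b), $\tilde x$ lie in $\Omega_{2r}$. In case (ii) this is trivially true.

*Step (3): Bounds for $E$ and $G$.* By Lemmas 2.2 and 2.3, $y$ is bounded in $W^{2,q}(\Omega_r)$. Define $s$ by $1/s=1/2-1/q$, so that $s>d$. Hölder's inequality gives

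$$\|\sigma^{-1}D^2y\|_{L^2(\Omega_r)}\le C\|\sigma^{-1}\|_{L^s(\mathbb R^d)}\le Ch^{d/2-1-\gamma}.$$

The set $\Omega\setminus\Omega_r$ is empty if $r=0$. Otherwise $\sigma\ge r$ on it, and it contributes only a constant. Since $d/2-1-\gamma<0$, (6.2) yields $E\le Ch^\alpha$. This settles (a).

In (b), $y-\psi$ attains its minimum $0$ at the interior point $\tilde x$, so its gradient vanishes there. As $\Omega_r$ is convex and $W^{2,q}(\Omega_r)\hookrightarrow C^{1,1-\gamma}(\bar\Omega_r)$, we get $G\le Ch^{2-\gamma}\le Ch^\alpha$. □

Theorem 5.3, Proposition 6.1 and Theorem B.2 together give the following rates.

**Corollary 6.2.** *Let $d=2$, let* (i) *or* (ii) *hold, and let $\bar u$ satisfy Assumption 5.2. For small $h$ there are local solutions $\bar u_h$ of* (P$_h$) *such that, for every $\varepsilon>0$,*

$$\|\bar u_h-\bar u\|+\|S_h(\bar u_h)-S(\bar u)\|_{H^1(\Omega)}\le C_\varepsilon h^{1-\varepsilon}.$$

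*For $d=3$ the same holds with the exponent $3/4-\varepsilon$, provided that* (i) *and* (6.1) *are satisfied.*

Note that the controls $\bar u_h$ constructed in Theorem 5.3 do not depend on $\varepsilon$. The case $d=2$ is Corollary 6.7 of Meyer and Thoma without its hypothesis of a discrete maximum principle.

## A A pointwise estimate for the Ritz projection

The following is a version of the weighted norm technique of Natterer [1975], Frehse and Rannacher [1976] and Nitsche [1977]. Since we can afford to lose a small power of $h$, a linear weight suffices.

**Lemma A.1.** *Let $\gamma\in(d/2-1,1)$, let $x_i$ be a node, and put $\sigma(x)=h+|x-x_i|$. Then every $y\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfies*

$$|(y-R_hy)(x_i)|\le Ch^{2-\gamma}\|\sigma^{-1}D^2y\|.$$

*Proof.* Take a cell $T$ with vertex $x_i$. Let $\phi$ be the function, affine on $T$ and zero elsewhere, with $(\phi,v)=v_i$ for all $v\in V_h$. By scaling, $|\phi|\le Ch^{-d}$.

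Let $g\in H_0^1(\Omega)$ solve $-\Delta g=\phi$, and put $e:=g-R_hg$. The embedding $H^1(\Omega)\hookrightarrow L^{d/\gamma}(\Omega)$, the bound $\|\phi\|\le Ch^{-d/2}\le Ch^{-1-\gamma}$, Lemma 2.3 and (3.2) give

$$\|\nabla g\|+\|\sigma\phi\|\le Ch^{-\gamma},\qquad\|e\|+h\|\nabla e\|\le Ch^{1-\gamma}.\tag{A.1}$$

Let $\ell$ be the $k$-th component of $x-x_i$. We estimate the two Ritz components of $\ell e$ separately.

From $-\Delta(\ell g)=\ell\phi-2\partial_kg$ we obtain $\|\ell g\|_{H^2(\Omega)}\le Ch^{-\gamma}$. For $v\in V_h$ we have $|D^2(\ell v)|\le2|\nabla v|$ on each cell. Hence, by (3.1),

$$\|\nabla(\ell e-R_h(\ell e))\|\le\|\nabla(\ell e-I_h(\ell e))\|\le Ch\big(\|\ell g\|_{H^2(\Omega)}+\|\nabla R_hg\|\big)\le Ch^{1-\gamma}.$$

For $v\in V_h^0$, integration by parts, Galerkin orthogonality and (A.1) give

$$a(\ell e,v)=a\big(e,\ell v-I_h(\ell v)\big)+2(e,\partial_kv)\le Ch^{1-\gamma}\|\nabla v\|.$$

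Taking $v=R_h(\ell e)$ shows $\|\nabla R_h(\ell e)\|\le Ch^{1-\gamma}$. Therefore $\|\ell\nabla e\|\le\|\nabla(\ell e)\|+\|e\|\le Ch^{1-\gamma}$ for each $k$, and so

$$\|\sigma\nabla e\|\le Ch^{1-\gamma}.\tag{A.2}$$

Finally, put $w:=y-I_hy$. Then

$$(R_hy-y)(x_i)=(\phi,R_hw)=a(R_hg,w)=(\phi,w)-a(e,w).$$

Since $\sigma$ varies by at most a factor $2$ on each cell, (3.1) gives

$$\|\sigma^{-1}w\|+h\|\sigma^{-1}\nabla w\|\le Ch^2\|\sigma^{-1}D^2y\|.$$

The claim follows from (A.1), (A.2) and the Cauchy–Schwarz inequality. □

## B A weak maximum principle on general meshes

Let $d=2$. Constants in this appendix depend only on the shape regularity and quasi-uniformity of the meshes. Sums over $i$ run over all nodes, including those on $\Gamma$.

Put $c_{ij}^T:=-\int_T\nabla\varphi_i\cdot\nabla\varphi_j\,dx$ and $\operatorname{osc}_Tv:=\max_{\bar T}v-\min_{\bar T}v$. Since the $\varphi_i$ sum to one,

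$$a(v,w)=\sum_T\sum_{ij\subset T}c_{ij}^T(v_i-v_j)(w_i-w_j)\qquad\forall v,w\in V_h,\tag{B.1}$$

where the inner sum runs over the three edges of $T$.

The $c_{ij}^T$ may be negative, but they are bounded. For $w=v$ the inner sum equals $\int_T|\nabla v|^2dx$, which is comparable to $(\operatorname{osc}_Tv)^2$. Its positivity therefore survives nearly constant weights: there are $\theta,c_0>0$ such that

$$\sum_{ij\subset T}c_{ij}^T\,b_{ij}(v_i-v_j)^2\ge c_0\,b\,(\operatorname{osc}_Tv)^2\qquad\text{whenever }0<b\le b_{ij}\le(1+\theta)^2b.\tag{B.2}$$

Call $z\in V_h$ *flat* if $z>0$ and $\operatorname{osc}_Tz\le\theta\min_{\bar T}z$ for all $T$. We first construct a flat Green's function. The proof uses the logarithmic test function of Moser [1961] in the form of Picone's identity, and the fact that points in the plane have zero capacity.

**Lemma B.1.** *There is $\kappa>0$ with the following property. For every nonempty set $\mathbb A$ of node indices and every index $k$, the solution $z\in V_h$ of*

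$$a(z,\varphi_i)+\kappa\,\mathbf 1_{\mathbb A}(i)\,z_i=\delta_{ik},\qquad i=1,\dots,n+m,\tag{B.3}$$

*is flat and satisfies $\kappa\sum_{i\in\mathbb A}z_i=1$.*

*Proof.* The system is positive definite because $\Omega$ is connected and $\mathbb A\ne\emptyset$. Summing its equations gives the stated identity. Put

$$t:=\max_T\big(\theta^{-1}\operatorname{osc}_Tz-\min_{\bar T}z\big).$$

If $t<0$, then $z$ is flat. Suppose that $t\ge0$, and let $\zeta:=z+t$. Then $\operatorname{osc}_T\zeta\le\theta\min_{\bar T}\zeta$ for all $T$, with equality on some cell $T_0$. In particular $\zeta\ge0$.

A zero of $\zeta$ would spread from cell to cell and force $z\equiv-t\le0$, contradicting $\kappa\sum_{\mathbb A}z_i=1$. So $\zeta$ is flat. Moreover, (B.3) and $z\le\zeta$ give $a(\zeta,\varphi_i)\ge-\kappa\zeta_i$ for all $i$.

Let $\chi\in V_h$ equal $1$ on $T_0$, and define $p\in V_h$ by $p_i:=\chi_i/\zeta_i$. Multiply the last inequality by $\zeta_ip_i^2$ and sum over $i$. By (B.1) and the identity

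$$(\zeta_i-\zeta_j)(\zeta_ip_i^2-\zeta_jp_j^2)=(\chi_i-\chi_j)^2-\zeta_i\zeta_j(p_i-p_j)^2,$$

we obtain

$$\sum_T\sum_{ij\subset T}c_{ij}^T\,\zeta_i\zeta_j(p_i-p_j)^2\le a(\chi,\chi)+\kappa\sum_i\chi_i^2.$$

By (B.2), each cell contributes a nonnegative amount to the left-hand side. On $T_0$ we have $\min_{\bar T_0}\zeta\cdot\operatorname{osc}_{T_0}p=\theta/(1+\theta)$. Hence

$$c_0\Big(\frac{\theta}{1+\theta}\Big)^2\le a(\chi,\chi)+\kappa\sum_i\chi_i^2.\tag{B.4}$$

Fix $x^*\in T_0$ and an integer $N\ge2$, and let $\chi$ interpolate

$$x\mapsto\max\Big\{0,\ 1-\frac{\log\max\{1,|x-x^*|/h\}}{\log N}\Big\}.$$

For $j\ge1$, at most $Cj$ cells have distance from $x^*$ in $[(j-1)h,jh)$. On these cells $\operatorname{osc}_T\chi\le C/(j\log N)$, and $\chi=0$ if $j>N$. The right-hand side of (B.4) is thus at most $C/\log N+C\kappa N^2$. Choosing first $N$ large and then $\kappa$ small contradicts (B.4). □

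**Theorem B.2.** *For $d=2$, every shape-regular, quasi-uniform family of triangulations of $\Omega$ satisfies* (6.1).

*Proof.* Let $v\in V_h^0$, and put $\eta:=\eta(v)$ and $r_i:=a(v,\varphi_i)$. Let $\mathbb A$ consist of $\mathbb A(v)$ and all boundary indices. Then $|v_i|\le\eta$ on $\mathbb A$ and $v_ir_i\le0$ outside $\mathbb A$.

Fix an index $k$, take $z$ from Lemma B.1, and put $Q:=\sum_T(\min_{\bar T}z)(\operatorname{osc}_Tv)^2$. The identity

$$(v_i-v_j)(z_iv_i-z_jv_j)=\tfrac12(z_i+z_j)(v_i-v_j)^2+\tfrac12(z_i-z_j)(v_i^2-v_j^2),$$

together with (B.1)–(B.3) and $\kappa\sum_{\mathbb A}z_i=1$, yields

$$\sum_iz_iv_ir_i\ \ge\ c_0Q+\tfrac12\sum_iv_i^2\,a(z,\varphi_i)\ \ge\ c_0Q+\tfrac12v_k^2-\tfrac12\eta^2.$$

On the other hand, $|r_i|\le C\sum_{\bar T\ni x_i}\operatorname{osc}_Tv$. Since $z$ is flat and each node belongs to boundedly many cells, $\sum_iz_ir_i^2\le CQ$. Therefore

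$$\sum_iz_iv_ir_i\le\eta\sum_{i\in\mathbb A}z_i|r_i|\le C\eta\,\kappa^{-1/2}Q^{1/2}\le c_0Q+\frac C\kappa\,\eta^2.$$

Comparing the two bounds gives $v_k^2\le(1+C/\kappa)\,\eta^2$. Since $k$ was arbitrary, (6.1) follows. □
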